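# Limits of Almost Sure Distribution Estimation in Reversed Order Information Divergence

Claude

*Autonomous unpublished manuscript*

Abstract—**Barron, Györfi, and van der Meulen showed that the histogram is consistent in expected reversed order information divergence for bounded densities with integrable logarithm. We show that under their assumptions the error can be almost surely unbounded, and we determine when this happens. For regular partitions of the unit cube into $m_n$ cells, with $m_n$ nondecreasing, $m_n\to\infty$, and $m_n/n\to0$, almost sure consistency holds for all such densities if and only if $\sum_n n^{-1}e^{-Cn/m_n}<\infty$ for some $C$. We then allow arbitrary estimators. For dominated classes satisfying a uniform integrability condition, the smallest asymptotic error of an estimator consistent in total variation equals a topological index of the class. The index takes every value in $[0,\infty]$, and adding countably many distributions to a consistently estimable class can destroy estimability. Exact criteria follow for location families and for Sobolev classes of integer order.**

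Index Terms—**Consistent distribution estimation, reversed order information divergence, histogram, almost sure convergence, lower bounds, Baire category.**

## I. Introduction

Let $X_1,X_2,\ldots$ be independent observations with an unknown common distribution $\mu$ on a measurable space $(\mathcal X,\mathcal B)$. An estimator is a sequence of random probability measures $\mu_n^\star$ such that each $\mu_n^\star(A)$ is a measurable function of $X_1,\ldots,X_n$. Errors are measured by the total variation $T(\pi,\mu)=\sup_A|\pi(A)-\mu(A)|$ and by the information divergence

$$I(\pi,\mu)=\int\rho(g,f)\,d\nu,\qquad \rho(s,t)=s\ln\frac st-s+t\ge0, \tag{1.1}$$

where $g$ and $f$ are the densities of $\pi$ and $\mu$ with respect to $\nu$. Pinsker's inequality gives $2T^2\le I$.

Our subject is the reversed order error $I(\mu_n^\star,\mu)$, which penalizes an estimator for placing mass where $\mu$ has little or none.

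Let $\nu$ be $\sigma$-finite, and let $\mathcal P_n$ be a partition into $m_n$ cells of finite positive measure. Write $A_n(y)$ for the cell containing $y$, and $\mu_n$ for the empirical measure. The histogram $\hat\mu_n$ and its mean $\bar\mu_n$ have the densities

$$\hat f_n(y)=\frac{\mu_n(A_n(y))}{\nu(A_n(y))},\qquad f_n(y)=\frac{\mu(A_n(y))}{\nu(A_n(y))}. \tag{1.2}$$

The partitions are called $\nu$-approximating if every set of finite measure is approximated in $\nu$-measure by unions of cells of $\mathcal P_n$ as $n\to\infty$. In that case $f_n\to f=d\mu/d\nu$ in $L_1(\nu)$ for every $\mu\ll\nu$ (Abou-Jaoude [1]). We start from the following result.

*Proposition (Barron, Györfi, and van der Meulen [3, Theorems 3–5]):* Let $\mu\ll\nu$.

a) If $m_n/n\to0$, then $I(\hat\mu_n,\bar\mu_n)\to0$ a.s.

b) Let the $\mathcal P_n$ be $\nu$-approximating refinements of a fixed partition $\mathcal P$ into cells of finite positive measure. Form $\bar\mu$ from $\mathcal P$ as $\bar\mu_n$ is formed from $\mathcal P_n$. If

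$$d\mu/d\bar\mu\ \text{ is bounded}\qquad\text{and}\qquad I(\bar\mu,\mu)<\infty, \tag{1.3}$$

then $I(\bar\mu_n,\mu)\to0$.

c) Suppose, in addition to the assumptions of b), that $\mu$ has finite entropy on $\mathcal P$ and that the $\mu$-average number of cells of $\mathcal P_n$ per cell of $\mathcal P$ is $o(n)$. Then $EI(\hat\mu_n,\mu)\to0$.

For total variation and for the divergence in the usual order, [3] proves almost sure consistency. For the reversed order it obtains only convergence in expectation, and it needs (1.3), which forces the support of $\mu$ to be a union of known cells. We examine how far each of these restrictions can be removed.

In Section II, we consider bounded densities with integrable logarithm with respect to a nonatomic probability measure, and approximating partitions whose smallest cell is large compared with $1/n$. Theorem 1 gives a necessary and sufficient condition for almost sure consistency. For regular grids the critical number of cells is of order $n/\ln\ln n$ (Theorem 2). For equiprobable cells of unrestricted shape it is of order $n/\ln n$ (Theorem 3). In particular, part c) above is false with almost sure convergence in place of convergence in expectation.

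In Section III, we allow every estimator. We define an index $\Omega(\mathcal M)$ of a class $\mathcal M$ without reference to sampling. Under a uniform integrability condition, which holds for the classes given by (1.3) or by $I(\mu,\nu)<\infty$, this index is exactly the best asymptotic error among estimators consistent in total variation (Theorem 4). Convergence is required at each member of the class, and need not be uniform.

In Section IV, we compute the index. Theorem 5 shows that all values occur and that estimability is not preserved by unions. Theorem 6 treats the class (1.3), location families, and smoothness classes.

Work following [3] gave sufficient conditions for consistency of modified histograms in other divergences; see Berlinet, Vajda, and van der Meulen [4] and Györfi, Liese, Vajda, and van der Meulen [10]. An iterated logarithm appears in the conditions of Deheuvels [7] for almost sure convergence of density estimates at a point. Theorem 1 explains why such a pointwise phenomenon governs the reversed divergence, although it is an integrated error.

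Topological criteria for consistency go back to Le Cam and Schwartz [13]. Closest to Section III is the theorem of Dembo and Peres [8], which characterizes consistently testable hypotheses by countable unions of closed sets, under an integrability assumption; see Boeken *et al.* [5] for recent developments. We borrow their decomposition into closed sets. Those criteria do not apply directly to our loss, which is not a metric and can be infinite between arbitrarily close distributions. Our use of the minimum of several candidate measures is related to the method of Kleinberg and Mullainathan [12] for language generation. In that discrete setting, failure of closure under unions was proved by Hanneke *et al.* [11].

## II. Almost Sure Consistency of the Histogram

In this section $\nu$ is a probability measure, and

$$\mathcal M_\nu=\{\mu\ll\nu:\ d\mu/d\nu\text{ is bounded},\ I(\nu,\mu)<\infty\}.$$

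This is the class (1.3) for the trivial partition. We assume that the $\mathcal P_n$ are $\nu$-approximating and that

$$\nu(A)\ge h_n>0\ \text{ for all }A\in\mathcal P_n,\qquad nh_n\to\infty. \tag{2.1}$$

Then $m_n/n\to0$, so $EI(\hat\mu_n,\mu)\to0$ for every $\mu\in\mathcal M_\nu$. Put $\beta=\sup_n1/(nh_n)$ and

$$M(y)=E_\nu\sup_n\hat f_n(y). \tag{2.2}$$

The observations in (2.2) are drawn from $\nu$, so $M$ depends only on $\nu$ and the partitions.

*Theorem 1:* Let the $\mathcal P_n$ be $\nu$-approximating and satisfy (2.1).

a) If $M$ is $\nu$-essentially bounded, then for every $\mu\in\mathcal M_\nu$,

$$\lim_{n\to\infty}I(\hat\mu_n,\mu)=0\quad\text{a.s.} \tag{2.3}$$

b) If $M$ is not $\nu$-essentially bounded and $\nu$ is nonatomic, then there is a $\mu\in\mathcal M_\nu$, with density at most 2, for which

$$\limsup_{n\to\infty}I(\hat\mu_n,\mu)=\infty\quad\text{a.s.} \tag{2.4}$$

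The next two theorems turn this criterion into series tests.

*Theorem 2:* Let $\nu$ be Lebesgue measure on $[0,1)^d$, and let $\mathcal P_n$ consist of $m_n$ congruent cubes. Assume that $m_n$ is nondecreasing, $m_n\to\infty$, and $m_n/n\to0$. If

$$\sum_n\frac1n\,e^{-Cn/m_n}<\infty\quad\text{for some }C>0, \tag{2.5}$$

then (2.3) holds for every $\mu\in\mathcal M_\nu$. Otherwise (2.4) holds for some $\mu\in\mathcal M_\nu$.

*Theorem 3:*

a) Under the assumptions of Theorem 1, if $\sum_ne^{-Cnh_n}<\infty$ for some $C>0$, then (2.3) holds for every $\mu\in\mathcal M_\nu$.

b) Let $\nu$ be Lebesgue measure on $[0,1)$. Let $m_n\ge2$ be powers of two such that $m_n\to\infty$, $m_n/n\to0$, and $\sum_ne^{-Cn/m_n}=\infty$ for all $C>0$. Then there are $\nu$-approximating partitions into $m_n$ cells of equal measure for which (2.4) holds for some $\mu\in\mathcal M_\nu$.

*Remark 1:* In Theorem 2, $m_n=O(n/\ln\ln n)$ is sufficient, whereas consistency fails if $m_n(\ln\ln n)/n\to\infty$. No such restriction arises for the other two criteria of [3].

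*Remark 2:* The three theorems also hold for the modified histogram $(1-a_n)\hat\mu_n+a_n\nu$ of [3], with $a_n\to0$. Convexity of $I$ transfers (2.3), and Lemma 3 in Appendix B transfers (2.4).

*Proof of Theorem 1:*

a) Let $f=d\mu/d\nu\le K$. The function $u=\ln(K/f)$ is nonnegative and $\nu$-integrable. As in [3], write

$$I(\hat\mu_n,\mu)=I(\hat\mu_n,\bar\mu_n)+\int\hat f_n\ln\frac{f_n}{f}\,d\nu. \tag{2.6}$$

The first term tends to zero a.s. by part a) of the Proposition.

Put $Z(y)=\sup_n\hat f_n(y)$. Since $\nu\ge\mu/K$, Lemma 4 a) and monotone convergence give $E_\mu Z(y)\le KM(y)$. Hence $\int Z(1+u)\,d\nu<\infty$ a.s.

The second term of (2.6) is at most $\int Z\ln^+(f_n/f)\,d\nu$. Here $\ln^+(f_n/f)\le u$, because $f_n\le K$, and $\ln^+(f_n/f)\to0$ in $\nu$-measure. By dominated convergence this bound tends to zero a.s.

b) We shall choose sets $E_1,E_2,\ldots$ of positive measure and put

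$$u_j=\sum_{i\le j}\frac{2^{-i-1}}{\nu(E_i)}1_{E_i},\qquad u=\lim_{j\to\infty}u_j.$$

Let $\mu^{(j)}$ and $\mu$ have densities proportional to $e^{-u_j}$ and $e^{-u}$, with $\mu^{(0)}=\nu$. Since $\int u\,d\nu=1/2$, Jensen's inequality shows that all normalizing integrals lie in $[1/2,1]$. Thus, whatever sets are chosen, $f=d\mu/d\nu$ satisfies

$$f\le2e^{-u},\qquad I(\nu,\mu)\le\frac12,\qquad T(\mu,\mu^{(j-1)})\le2\sum_{i\ge j}\nu(E_i). \tag{2.7}$$

The last bound holds because $e^{-u_{j-1}}-e^{-u}$ lies between zero and the indicator of $\bigcup_{i\ge j}E_i$.

Suppose that $E_1,\ldots,E_{j-1}$ and $N_{j-1}$ have been chosen, with $N_0=1$. As $u_{j-1}$ is bounded, $\mu^{(j-1)}\ge a\nu$ for some $a>0$. By Lemma 4 a) and monotone convergence,

$$\operatorname*{ess\,sup}_y\,E_{\mu^{(j-1)}}\max_{n\le N}\hat f_n(y)\to\infty\qquad\text{as }N\to\infty.$$

The maximum is constant on each cell of the common refinement of $\mathcal P_1,\ldots,\mathcal P_N$. We can therefore choose $N=N_j\ge N_{j-1}$ and such a cell $B$, with $\nu(B)>0$, so that the value $Z_j$ of the maximum on $B$ has mean at least $\max(2\cdot4^j,\,2^{j+2}\beta)$ under $\mu^{(j-1)}$. Lemma 4 b) and Chebyshev's inequality give

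$$P_{\mu^{(j-1)}}\{Z_j<4^j\}\le2^{-j}.$$

Since $\nu$ is nonatomic, there is a set $E_j\subset B$ with $0<\nu(E_j)\le2^{-j}/N_j$. This completes the construction.

The variable $Z_j$ depends on $N_j$ observations, so (2.7) yields

$$P_\mu\{Z_j<4^j\}\le2^{-j}+N_jT(\mu,\mu^{(j-1)})\le5\cdot2^{-j}.$$

By the Borel–Cantelli lemma, almost surely, for every large $j$ there is an $n\le N_j$ such that $\hat f_n$ equals a constant $z\ge4^j$ on $E_j$. For $j\ge2$ we have $z\ge2e$, and (2.7) gives $\rho(z,f)\ge zu$ on $E_j$. For this $n$,

$$I(\hat\mu_n,\mu)\ge\int_{E_j}\rho(z,f)\,d\nu\ge4^j\,2^{-j-1}.$$

Thus $\sup_nI(\hat\mu_n,\mu)=\infty$ a.s. Each term is finite, because $\hat f_n$ is bounded and $\ln f$ is integrable. This proves (2.4). □

*Proof of Theorem 2:* Put $\ell_k=2^k/m_{2^k}$. For $2^k\le n\le2^{k+1}$, monotonicity gives $\ell_{k+1}/2\le n/m_n\le2\ell_k$. Hence (2.5) is equivalent to

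$$\sum_ke^{-C\ell_k}<\infty\quad\text{for some }C>0. \tag{2.8}$$

Assume (2.8), and fix $y$ and $k\ge1$. For $i\ge0$, let $Q_i$ be the closed cube centered at $y$ with volume $2^{d+i}/m_{2^k}$. Let $S_i$ count those of $X_1,\ldots,X_{2^k}$ that fall in $Q_i$. Under $\nu$, the variable $S_i$ is binomial with mean at most $2^{d+i}\ell_k$.

Given $2^{k-1}<n\le2^k$, take the least $i\ge0$ with $2^i/m_{2^k}\ge1/m_n$. Then $A_n(y)\subset Q_i$ and $n/m_n\ge2^{i-2}\ell_k$. So $\hat f_n(y)>t$ implies $S_i>t2^{i-2}\ell_k$. By Lemma 5 a), for $t\ge t_0=\max(2^{d+2}e^2,4C)$,

$$P_\nu\Big\{\max_{2^{k-1}<n\le2^k}\hat f_n(y)>t\Big\}\le\sum_{i\ge0}\exp(-t2^{i-2}\ell_k).$$

Summing over $k$ and integrating over $t\ge t_0$, we obtain

$$M(y)\le m_1+t_0+8\beta\sum_ke^{-C\ell_k}.$$

Theorem 1 a) now applies.

Suppose instead that (2.8) fails, and fix $y$ and $t\ge1$. Let $G_k$ be the event that at least $t\ell_k$ of the observations $X_i$, $2^{k-1}<i\le2^k$, fall in $A_{2^k}(y)$. These events are independent. The count has mean $\ell_k/2$, so Lemma 5 b) gives $P_\nu(G_k)\ge\exp(-c_{2t}\ell_k/2)$ for large $k$.

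Therefore infinitely many $G_k$ occur a.s., and on $G_k$ we have $\hat f_{2^k}(y)\ge t$. As $t$ is arbitrary, $M(y)=\infty$, and Theorem 1 b) applies. □

*Proof of Theorem 3:*

a) Lemma 5 a) gives $P_\nu\{\hat f_n(y)\ge t\}\le e^{-tnh_n}$ for $t\ge e^2$. Hence $M(y)\le\max(e^2,C)+\beta\sum_ne^{-Cnh_n}$, and Theorem 1 a) applies.

b) Write $m_n=2^{k_n}$ and $j_n=\lfloor k_n/2\rfloor$. Choose successively sets $D_n$ of $k_n-j_n$ integers, all larger than $j_n$ and than every element of the earlier sets. Two points belong to the same cell of $\mathcal P_n$ if their binary digits agree in positions $1,\ldots,j_n$ and in the positions of $D_n$. The cells have measure $1/m_n$, and the partitions are approximating because $j_n\to\infty$.

Fix $y$ and $t\ge1$, and sample from $\nu$. Let $R_n$ count those of $X_1,\ldots,X_n$ that agree with $y$ in the first $j_n$ digits. Its mean $n2^{-j_n}$ is at least $\sqrt n$ for large $n$. By Chernoff's bound and the Borel–Cantelli lemma, $R_n/(n2^{-j_n})\to1$ a.s.

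Let $\mathcal F_n$ be generated by the digits of all observations in positions smaller than $\min D_n$. Then $R_n$ is $\mathcal F_n$-measurable and $\hat f_n(y)$ is $\mathcal F_{n+1}$-measurable. Given $\mathcal F_n$, the count $n\mu_n(A_n(y))$ is binomial with parameters $R_n$ and $2^{j_n-k_n}$. Its conditional mean eventually lies between $n/(2m_n)$ and $2n/m_n$. By Lemma 5 b), almost surely for all large $n$,

$$P_\nu\{\hat f_n(y)\ge t\mid\mathcal F_n\}\ge\exp(-2c_{2t}\,n/m_n).$$

These bounds have infinite sum. Lévy's conditional Borel–Cantelli lemma gives $\sup_n\hat f_n(y)\ge t$ a.s. Thus $M(y)=\infty$, and Theorem 1 b) applies. □

## III. The Best Asymptotic Error on a Class of Distributions

From now on $\mathcal B$ is generated by a countable algebra $\mathcal A=\{B_1,B_2,\ldots\}$. Unless stated otherwise, topological terms refer to the separable metric

$$\Delta(\mu,\mu')=\sum_i2^{-i}|\mu(B_i)-\mu'(B_i)|. \tag{3.1}$$

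On $\mathbb R^d$ and on cubes, we take the algebra generated by boxes with rational corners. Among absolutely continuous distributions, convergence in $\Delta$ is then weak convergence.

Both $T$ and $I$ are the suprema of their values on finite partitions from $\mathcal A$ (for $I$, see [9, Ch. 5]). They are therefore jointly lower semicontinuous. Also $E\Delta(\mu_n,\mu)^4\le n^{-2}$, so the Markov inequality and the Borel–Cantelli lemma give

$$\Delta(\mu_n,\mu)<n^{-1/5}\quad\text{for all large }n,\ \text{a.s.} \tag{3.2}$$

*Definition 1:* The oscillation of a class $\mathcal G$ at $\mu\in\mathcal G$ is

$$\omega(\mu,\mathcal G)=\sup_{\eta>0}\ \inf_{\pi:\,T(\pi,\mu)<\eta}\ \inf_{\delta>0}\ \sup_{\mu'\in\mathcal G:\,\Delta(\mu',\mu)<\delta}I(\pi,\mu'). \tag{3.3}$$

The probability measure $\pi$ need not belong to $\mathcal G$. Thus a small part of $\mu$ may be altered, after which a single distribution has to serve for all nearby members of the class.

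*Definition 2:* The index $\Omega(\mathcal M)$ is the infimum of those $s\in[0,\infty]$ for which $\mathcal M$ is a countable union of relatively closed subclasses $\mathcal G$, each satisfying $\omega(\mu,\mathcal G)\le s$ for all $\mu\in\mathcal G$.

Both $\omega$ and $\Omega$ increase with the class. A countable class has index zero, being a countable union of singletons.

*Definition 3 (Condition U):* The class $\mathcal M$ is dominated by a $\sigma$-finite measure $\nu$, and it is a countable union of subclasses $\mathcal K$ with the following property. There are sets $E_k\in\mathcal A$ of finite $\nu$-measure, increasing to $\mathcal X$, such that the densities of the members of $\mathcal K$ are uniformly integrable on each $E_k$.

Condition U holds for $\{\mu:I(\mu,\nu)<\infty\}$ when $\nu$ is a probability measure. It holds for the densities in $L_p(\mathbb R^d)$, $p>1$, and for every location family with a density. It also holds for the class (1.3) when $\mathcal P\subset\mathcal A$, since $d\mu/d\bar\mu\le c$ implies $f\le c/\nu(A)$ on each $A\in\mathcal P$.

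*Theorem 4:*

a) If $\mathcal M$ is dominated by a $\sigma$-finite measure, there is an estimator such that, for every $\mu\in\mathcal M$,

$$T(\mu_n^\star,\mu)\to0\quad\text{and}\quad\limsup_{n\to\infty}I(\mu_n^\star,\mu)\le\Omega(\mathcal M)\quad\text{a.s.} \tag{3.4}$$

b) Let $\mathcal M$ satisfy Condition U. Let $\mu_n^\star$ be any estimator with $T(\mu_n^\star,\mu)\to0$ in probability for every $\mu\in\mathcal M$. Then for each $0\le s<\Omega(\mathcal M)$ there is a $\mu\in\mathcal M$ with

$$\limsup_{n\to\infty}P_\mu\{I(\mu_n^\star,\mu)>s\}=1. \tag{3.5}$$

Together with Pinsker's inequality, this yields the following.

*Corollary:* Under Condition U, the following are equivalent:

- Some estimator satisfies $I(\mu_n^\star,\mu)\to0$ in probability for every $\mu\in\mathcal M$.
- Some estimator satisfies $I(\mu_n^\star,\mu)\to0$ a.s. for every $\mu\in\mathcal M$.
- $\Omega(\mathcal M)=0$.

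We call a class with the second property *estimable*.

*Remark 3:* Under Condition U, a positive index also excludes consistency in expectation. We do not claim that index zero implies consistency in expectation. Condition U cannot be dropped from part b); see Remark 5.

*Proof of Theorem 4:* Let $H$ denote the binary entropy function. We may take the dominating measure $\nu$ to be a probability measure when forming densities.

a) Let $\mu^{[m]}=\sum_A\mu(A)\nu(\cdot\mid A)$, where $A$ runs over the cells of positive measure of the partition generated by $B_1,\ldots,B_m$. The classes

$$\mathcal T_{m,l}=\{\mu\in\mathcal M:T(\mu,\mu^{[m]})\le1/l\}$$

are relatively closed. By martingale convergence, for each $l$ they cover $\mathcal M$ as $m$ varies.

Form a sequence of pairs $(\mathcal G_j,s_j)$ as follows. Include each $\mathcal T_{m,l}$ with level $s_j=\infty$. If $\Omega(\mathcal M)<\infty$, include also, for each $i$, the members of a countable relatively closed cover with oscillations less than $\Omega(\mathcal M)+1/i$, and give them that level. Then

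$$\inf\{s_j:\mu\in\mathcal G_j\}\le\Omega(\mathcal M)\qquad\text{for all }\mu\in\mathcal M. \tag{3.6}$$

Fix $k\ge2$ and $\sigma\in\mathcal M$. For each $j\le k$ with $\sigma\in\mathcal G_j$, choose $\pi_j$ such that $T(\pi_j,\sigma)<k^{-2}$ and $I(\pi_j,\mu')\le s_j$ for all $\mu'\in\mathcal G_j$ in some ball about $\sigma$. Choose $0<\delta(k,\sigma)\le1/k$ no larger than the radii of these balls. Make it so small that the ball of this radius misses every $\mathcal G_j$, $j\le k$, that does not contain $\sigma$.

The minimum of $\sigma$ and the chosen measures $\pi_j$ has mass at least $1-\sum_jT(\pi_j,\sigma)\ge1-1/k$. Let $\pi(k,\sigma)$ be its normalization. Then $T(\pi(k,\sigma),\sigma)\le1/k$ and $\pi_j\ge(1-1/k)\pi(k,\sigma)$. By Lemma 3,

$$I(\pi(k,\sigma),\mu')\le\frac{s_j+H(1/k)}{1-1/k} \tag{3.7}$$

whenever $j\le k$, $\mu'\in\mathcal G_j$, and $\Delta(\mu',\sigma)<\delta(k,\sigma)$.

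By separability, for each $k$ there is a countable set $S_k\subset\mathcal M$ such that the open balls of radius $\delta(k,\sigma)$ about the points $\sigma\in S_k$ cover $\mathcal M$. Fix an enumeration of each $S_k$. Given the sample, let $K_n$ be the largest $k$ with $2\le k\le n$ for which some $\sigma\in S_k$ satisfies

$$\Delta(\mu_n,\sigma)+n^{-1/5}<\delta(k,\sigma). \tag{3.8}$$

Let $\sigma_n$ be the first such $\sigma$, and set $\mu_n^\star=\pi(K_n,\sigma_n)$. If there is no such $k$, set $\mu_n^\star=\nu$. This estimator is countably valued and measurable.

Let $\mu\in\mathcal M$, and suppose that (3.2) holds. For each $k$, one of the covering balls contains $\mu$, and its center satisfies (3.8) for all large $n$. Hence $K_n\to\infty$. Moreover, $\Delta(\mu,\sigma_n)<\delta(K_n,\sigma_n)$ for large $n$. The second claim in (3.4) now follows from (3.6) and (3.7).

If $\mu\in\mathcal T_{m,l}$, the choice of the radii forces $\sigma_n\in\mathcal T_{m,l}$ for large $n$. Since $\Delta(\sigma_n,\mu)\to0$, we also have $T(\sigma_n^{[m]},\mu^{[m]})\to0$. Thus $\limsup_nT(\sigma_n,\mu)\le2/l$ for every $l$. As $T(\mu_n^\star,\sigma_n)\le1/K_n$, the first claim follows.

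b) Suppose that (3.5) fails for every $\mu\in\mathcal M$. We show that $\Omega(\mathcal M)\le s$.

By Lemma 2 in Appendix A, $\mathcal M$ is a countable union of relatively closed classes $\mathcal K$ on which $\mu\mapsto P_\mu(G)$ is continuous for every event $G$ determined by finitely many observations. Each such $\mathcal K$ is the union of the classes

$$\mathcal G_N=\big\{\mu\in\mathcal K:\ P_\mu\{I(\mu_n^\star,\mu)\le s\}\ge1/N\ \text{ for all }n\ge N\big\}.$$

It suffices to prove that $\mathcal G_N$ is relatively closed and has oscillation at most $s$.

Let $\mu^{(l)}\in\mathcal G_N$ converge to $\mu\in\mathcal K$. Fix $n\ge N$ and put $G_l=\{I(\mu_n^\star,\mu^{(l)})\le s\}$. For every $L$,

$$P_\mu\Big(\bigcup_{l\ge L}G_l\Big)=\lim_{i\to\infty}P_{\mu^{(i)}}\Big(\bigcup_{l\ge L}G_l\Big)\ge\frac1N.$$

So infinitely many $G_l$ occur with $P_\mu$-probability at least $1/N$. On that event, lower semicontinuity gives $I(\mu_n^\star,\mu)\le s$. Hence $\mu\in\mathcal G_N$.

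Now fix $\mu\in\mathcal G_N$ with density $f$, and let $0<\eta<1$. Let $g_n$ be the density of the $\nu$-absolutely continuous part of $\mu_n^\star$. Taking the martingale limit along the partitions generated by $B_1,\ldots,B_m$ gives a version that is jointly measurable in the sample and the argument. Define

$$p_n(\mu',y)=P_{\mu'}\{g_n(y)<(1-\eta)f(y)\}.$$

Where $g_n<(1-\eta)f$, we have $f\le(f-g_n)^+/\eta$. Therefore

$$\int p_n(\mu,y)\,\mu(dy)\le\frac1\eta E_\mu T(\mu_n^\star,\mu)\to0.$$

Fix $n\ge N$ such that $\mu\{y:p_n(\mu,y)<\eta/N\}>1-\eta$. For $\delta>0$, put

$$A_\delta=\{y:\ p_n(\mu',y)\le\eta/N\ \text{ for all }\mu'\in\mathcal G_N\text{ with }\Delta(\mu',\mu)<\delta\}.$$

For each $y$, the function $p_n(\cdot,y)$ is continuous on $\mathcal K$. Hence $A_\delta$ is measurable, since a countable dense set of $\mu'$ suffices in its definition. Continuity also shows that, as $\delta\downarrow0$, these sets increase to a set containing $\{y:p_n(\mu,y)<\eta/N\}$. Choose $\delta$ with $\mu(A_\delta)>1-\eta$ and let $\pi=\mu(\cdot\mid A_\delta)$. Then $T(\pi,\mu)<\eta$.

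Take any $\mu'\in\mathcal G_N$ with $\Delta(\mu',\mu)<\delta$, and let

$$G=\{I(\mu_n^\star,\mu')\le s\},\qquad\pi'=E_{\mu'}(\mu_n^\star\mid G).$$

By convexity, $I(\pi',\mu')\le s$. Since $P_{\mu'}(G)\ge1/N$, for $y\in A_\delta$ we have

$$P_{\mu'}\{g_n(y)<(1-\eta)f(y)\mid G\}\le\eta.$$

Thus $\pi'$ has density at least $(1-\eta)^2f$ on $A_\delta$, and $\pi'\ge a\pi$ with $a=(1-\eta)^3$. Lemma 3 gives

$$I(\pi,\mu')\le\frac{s+H(a)}a.$$

The measure $\pi$ does not depend on $\mu'$. Letting $\eta\to0$, we obtain $\omega(\mu,\mathcal G_N)\le s$. □

Lower bounds on the index come from the following observation.

*Lemma 1:* Suppose that a nonempty subclass $\mathcal K\subset\mathcal M$ carries a complete metric whose topology is at least as fine as that of $\Delta$. If every nonempty open subset $U$ of this metric space contains a $\mu$ with $\omega(\mu,U)\ge r$, then $\Omega(\mathcal M)\ge r$.

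*Proof:* By Baire's theorem, any countable relatively closed cover of $\mathcal M$ has a member $\mathcal G$ that contains such a set $U$. Then $\omega(\mu,\mathcal G)\ge\omega(\mu,U)\ge r$. □

## IV. Estimable and Nonestimable Classes

We first show that the best error can be any positive number, and that estimability is unstable.

*Theorem 5:* For every $r\in(0,\infty]$ there is a class $\mathcal M_r$ of densities on $[0,2]$, bounded by 1 and compact in total variation, such that:

a) $\Omega(\mathcal M_r)=r$.

b) $\mathcal M_r$ is the union of two estimable classes, one of which is countable.

c) $\mathcal M_\infty$ consists of the uniform distributions on the members of a family of sets of Vapnik–Chervonenkis dimension at most 3.

*Remark 4:* The conditions of [3] for total variation and for the usual order of divergence are preserved under countable unions, since one can mix the reference measures. By part b), no condition with this property characterizes estimability in the reversed order. A tree-indexed family of small dimension, as in the proof below, was used for a lower bound in active learning by Balcan, Hanneke, and Vaughan [2].

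*Proof of Theorem 5:* Let $L_k=[2^{-k},2^{1-k})$ for $k\ge1$. Choose an injective integer-valued map $\kappa$ on the dyadic subintervals of these blocks, with $\kappa(J)>k$ when $J\subset L_k$.

A *chain* is an empty, finite, or infinite sequence $c=(J_1,J_2,\ldots)$ of dyadic intervals with $J_1\subset L_1$ and $J_{i+1}\subset L_{\kappa(J_i)}$. Let $\mu_c$ have density

$$f_c=\begin{cases}e^{-r/|J_i|}&\text{on }J_i,\\ 1&\text{elsewhere on }[0,1+t_c],\\ 0&\text{on }(1+t_c,2],\end{cases}$$

where $t_c\in[0,1]$ makes the integral one. Distinct chains give distinct distributions. Let $\mathcal M_r$ be the class of all $\mu_c$.

Say that $c^{(l)}\to c$ if two conditions hold. First, every finite initial segment of $c$ is eventually an initial segment of $c^{(l)}$. Second, if $c$ has finite length $j$, the length of the $(j+1)$st interval of $c^{(l)}$ tends to zero, an absent interval having length zero. In that case the later intervals lie in blocks whose indices tend to infinity, because $\kappa$ is injective. Consequently $c^{(l)}\to c$ implies $t_{c^{(l)}}\to t_c$ and $T(\mu_{c^{(l)}},\mu_c)\to0$.

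Every sequence of chains has a convergent subsequence. Indeed, at each successive position either some interval occurs infinitely often, and we pass to that subsequence, or the lengths tend to zero, and we stop. If we never stop, we take the diagonal subsequence. It follows that $\mathcal M_r$ is compact in total variation, and that convergence in $\Delta$ is equivalent to convergence of chains.

a) Fix $c$. For large $K$, put $A=[2^{-K},1+t_c-2^{-K}]$ and $\pi=\mu_c(\cdot\mid A)$. Let $c^{(l)}\to c$.

If $c$ is infinite, then eventually $f_{c^{(l)}}=f_c$ on $A$, so that $I(\pi,\mu_{c^{(l)}})=-\ln\mu_c(A)$. If $c$ is finite, then eventually the two densities differ within $A$ on at most one interval $J$, where they equal $e^{-r/|J|}$ and 1. In this case

$$I(\pi,\mu_{c^{(l)}})\le-\ln\mu_c(A)+\frac r{\mu_c(A)}.$$

Letting $K\to\infty$ gives

$$\omega(\mu_c,\mathcal M_r)=0\ \text{ for infinite }c,\qquad\omega(\mu_c,\mathcal M_r)\le r\ \text{ for finite }c. \tag{4.1}$$

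Hence $\Omega(\mathcal M_r)\le r$.

Every nonempty open $U\subset\mathcal M_r$ contains $\mu_c$ for some finite chain $c$. Let $L_k$ be the block in which a further interval would lie. Suppose that $T(\pi,\mu_c)<\eta<2^{-k}$, and put $a=1-2^k\eta$. Then $\pi(L_k)\ge a|L_k|$. So there are arbitrarily short dyadic intervals $J\subset L_k$ with $\pi(J)\ge a|J|$.

Write $cJ$ for the extended chain. As $|J|\to0$, the distributions $\mu_{cJ}$ tend to $\mu_c$ and eventually belong to $U$. Using $x\ln(x/y)-x\ge-y$, we get

$$I(\pi,\mu_{cJ})\ge\rho\big(\pi(J),|J|e^{-r/|J|}\big)\ge ar-|J|.$$

Thus $\omega(\mu_c,U)\ge r$, and Lemma 1 gives $\Omega(\mathcal M_r)\ge r$.

b) There are countably many finite chains, and the class given by the infinite chains has index zero by (4.1). Theorem 4 a) applies to both classes.

c) For $r=\infty$, the distribution $\mu_c$ is uniform on $[0,1+t_c]\setminus\bigcup_iJ_i$. A set shattered by these supports has at most one point in $[1,2]$.

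Suppose it has three points in $[0,1)$. Some chain removes all three. Let $z\in L_k$ be one of them with $k$ maximal. Since $\kappa$ is injective, all chains that remove $z$ have the same intervals in $L_1,\ldots,L_{k-1}$. Hence all three points must lie in $L_k$. There a chain removes at most one interval, so it cannot remove the outer two points and keep the middle one. □

We turn to familiar classes. All of them satisfy Condition U, so index zero means that the class is estimable, and infinite index means that no estimator is consistent on it, even in probability.

*Theorem 6:*

a) Let $\mathcal B$ be countably generated, and fix $\nu$ and $\mathcal P$ as in the Proposition, with $\mathcal P\subset\mathcal A$. The class of all $\mu\ll\nu$ satisfying (1.3) has index zero.

b) Let $f$ be a density on $\mathbb R^d$, and let $O$ be the set of points having a neighborhood on which $\ln f$ is Lebesgue integrable. The location family $\{f(\cdot-\theta):\theta\in\mathbb R^d\}$ has index zero if $\int_Of=1$, and infinite index otherwise.

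c) Every equicontinuous class of densities on $[0,1]^d$ has index zero. The class of all continuous densities on $[0,1]^d$ has infinite index.

d) For an integer $k\ge1$ and $1\le p<\infty$, the class of densities in the Sobolev space $W^{k,p}((0,1)^d)$ has index zero if $kp>d$, and infinite index if $kp\le d$.

By part a), condition (1.3) alone permits almost sure consistency, without any entropy assumption. Part c) shows that the positivity assumed for continuous densities in [3, Remarks 9 and 11] cannot simply be omitted, whatever estimator is used.

*Proof of Theorem 6:*

a) Form $\bar\mu_m$ from the partition generated by $\mathcal P$ and $B_1,\ldots,B_m$, ignoring null cells. These partitions are $\nu$-approximating. By part b) of the Proposition, for any $s>0$ the class is covered by its subclasses

$$\mathcal G_N=\{\mu:I(\bar\mu_m,\mu)\le s\ \text{ for all }m\ge N\}.$$

By Scheffé's theorem, $\mu\mapsto\bar\mu_m$ is continuous from $\Delta$ to total variation. Joint lower semicontinuity of $I$ then shows that $\mathcal G_N$ is relatively closed.

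Given $\mu\in\mathcal G_N$ and $0<\eta<1$, choose $m\ge N$ with $T(\bar\mu_m,\mu)<\eta$. Choose a finite union $A$ of cells of the $m$th partition, each of positive $\mu$-measure, with $\mu(A)>1-\eta$. Then $\pi=\bar\mu_m(\cdot\mid A)$ satisfies $T(\pi,\mu)<2\eta$. Moreover $\bar\mu'_m\ge(1-\eta)^2\pi$ for all $\mu'$ close enough to $\mu$. Applying Lemma 3 and letting $\eta\to0$ gives $\omega(\mu,\mathcal G_N)\le s$.

b) Let $\mu_\theta$ have density $f(\cdot-\theta)$. The map $\theta\mapsto\mu_\theta$ is a homeomorphism onto the family $\mathcal M$. By translation invariance and Lemma 1, $\Omega(\mathcal M)=\omega(\mu_0,\mathcal M)$.

Suppose that $\mu_0(O)=1$. Choose a compact $A\subset O$ on which $f$ is bounded, with $\mu_0(A)$ as close to one as desired. Then $\pi=\mu_0(\cdot\mid A)$ has a bounded density, and $\ln f$ is integrable on a neighborhood of $A$. Continuity of translation in $L_1$ gives $I(\pi,\mu_\theta)\to-\ln\mu_0(A)$ as $\theta\to0$. Hence the oscillation is zero.

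Conversely, suppose that $I(\pi,\mu_\theta)$ is bounded for $|\theta|<\delta$. Then $\pi$ has a density $g$, and Tonelli's theorem gives

$$\int_{|\theta|<\delta}\rho\big(g(y),f(y-\theta)\big)\,d\theta<\infty\quad\text{for almost every }y.$$

When $g(y)>0$, this implies $y\in O$. Thus $\pi(O)=1$ and $T(\pi,\mu_0)\ge1-\mu_0(O)$. If $\mu_0(O)<1$, the oscillation is therefore infinite.

c), d) In an equicontinuous class of densities, weak convergence implies uniform convergence, by the Arzelà–Ascoli theorem. For $\pi=\mu(\cdot\mid f\ge\gamma)$ with small $\gamma>0$, it follows that $I(\pi,\mu')\to-\ln\mu\{f\ge\gamma\}$ as $\mu'\to\mu$. Letting $\gamma\to0$ shows that the oscillation is zero.

If $kp>d$, the Sobolev space embeds in a Hölder space. The densities in that space form a countable union of closed equicontinuous classes, so the index is zero.

For the negative assertions, let $V$ be either $C([0,1]^d)$ or $W^{k,p}$ with $kp\le d$. In both cases $V\subset L_q$ for some $q>1$, so Condition U holds. Let $\mathcal D$ consist of the smooth densities on the closed cube that vanish at the origin and nowhere else. Let $\mathcal K$ be its closure in the norm of $V$. We apply Lemma 1 with this norm. Take a nonempty open $U\subset\mathcal K$ and a density $f\in U\cap\mathcal D$, with distribution $\mu$.

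Fix a smooth function $0\le\chi\le1$, supported in the unit ball and equal to one on the ball of radius $1/2$. Put $\chi_{y,\epsilon}(x)=\chi((x-y)/\epsilon)$. For small $\epsilon$, let $f_{y,\epsilon}$ be the normalization of $f(1-\chi_{y,\epsilon})$. It belongs to $\mathcal K$, being the limit as $t\uparrow1$ of the normalizations of $f(1-t\chi_{y,\epsilon})$. We have

$$\|f\chi_{y,\epsilon}\|_V\le Cf(y)+C_f\,\epsilon, \tag{4.2}$$

with constants independent of $y$ and $\epsilon\le1$. This is immediate for the supremum norm. For the Sobolev norm, the terms of the Leibniz formula with $k$ derivatives on $\chi_{y,\epsilon}$ contribute at most $C(f(y)+O(\epsilon))\epsilon^{d/p-k}$. The other terms contribute $O(\epsilon^{d/p-k+1})$, and $d/p-k\ge0$.

The normalizing integral is $1-O(\epsilon^d)$, and $f(0)=0$. By (4.2), there is a small cube $Q$ at the origin such that $f_{y,\epsilon}\in U$ for all $y\in Q$ and all small $\epsilon$. These densities tend to $f$ in total variation as $\epsilon\to0$, uniformly in $y$.

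Note that $\mu(Q)>0$. If $T(\pi,\mu)<\mu(Q)$, then $\pi(Q)>0$. So for every $\epsilon$, the measure $\pi$ charges a ball of radius $\epsilon/2$ centered at some $y\in Q$. On that ball $f_{y,\epsilon}$ vanishes, and the divergence of $\pi$ from it is infinite. Hence $\omega(\mu,U)=\infty$, and Lemma 1 completes the proof. □

*Remark 5:* Domination alone does not suffice in Theorem 4 b). Partition $[0,1]$ into Borel sets $F_0,F_1,\ldots$, each having positive measure in every interval. With $L_k$ as above, choose absolutely continuous distributions $q_{k,j}$ carried by $L_k\cap F_j$, such that $q_{k,j}$ and $q_{k,0}$ give the same mass to each of the $2^j$ equal subintervals of $L_k$. Then $q_{k,j}\to q_{k,0}$ weakly as $j\to\infty$, so the class of all mixtures $\sum_k2^{-k}q_{k,j_k}$ is compact.

Each nonempty open subset contains a member with some $j_k=0$. The oscillation there is infinite, because replacing $j_k$ by a large integer gives a nearby member for which $L_k\cap F_0$ is null. By Lemma 1 the index is infinite.

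Yet one observation in $L_k$ reveals $j_k$. The conditional distribution of $\mu$ on the union of the visited blocks can therefore be computed from the sample, and it is an almost surely consistent estimator.

## Appendix A

This appendix proves the continuity property used in Theorem 4 b).

*Lemma 2:* Under Condition U, $\mathcal M$ is a countable union of relatively closed classes on each of which $\mu\mapsto P_\mu\{(X_1,\ldots,X_n)\in G\}$ is continuous, for every $n$ and every measurable $G\subset\mathcal X^n$.

*Proof:* Let $\mathcal K$ and $E_k$ be as in Definition 3. For each $k$ and $\epsilon>0$ there is a $\gamma>0$ such that

$$\nu(B\cap E_k)<\gamma\quad\Longrightarrow\quad\mu(B\cap E_k)\le\epsilon\ \text{ for all }\mu\in\mathcal K. \tag{A.1}$$

For $B\in\mathcal A$, this passes to every $\mu$ in the relative closure of $\mathcal K$. It then extends to $B\in\mathcal B$ by approximation in the measure $\mu+\nu$ restricted to $E_k$. So we may replace $\mathcal K$ by its relative closure.

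Let $\mu^{(l)}\to\mu$ in $\mathcal K$. Approximating $B$ by members of $\mathcal A$ and using (A.1), we get $\mu^{(l)}(B\cap E_k)\to\mu(B\cap E_k)$. Since $\mu^{(l)}(E_k)\to\mu(E_k)$ and $\mu(E_k)\uparrow1$, it follows that $\mu^{(l)}(B)\to\mu(B)$. This is the case $n=1$.

For the induction step, let $G\subset\mathcal X^{n+1}$. Let $\psi_l(x)$ and $\psi(x)$ be the probabilities of its section at $x$ under the $n$-fold products of $\mu^{(l)}$ and $\mu$. By the induction hypothesis, $\psi_l\to\psi$ pointwise. By Egorov's theorem, the convergence is uniform on a set $B$ with $\mu(B)>1-\epsilon$. Since $\mu^{(l)}(B)\to\mu(B)$,

$$\limsup_{l\to\infty}\int|\psi_l-\psi|\,d\mu^{(l)}\le\epsilon.$$

The case $n=1$ also gives $\int\psi\,d\mu^{(l)}\to\int\psi\,d\mu$. Hence $\int\psi_l\,d\mu^{(l)}\to\int\psi\,d\mu$. □

## Appendix B

The following inequalities are of standard type. Proofs are included for completeness.

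*Lemma 3:* If $\pi$, $\pi'$, $\mu$ are probability measures and $\pi'\ge a\pi$ with $0<a<1$, then

$$aI(\pi,\mu)\le I(\pi',\mu)+H(a).$$

*Proof:* We may assume $\pi'\ll\mu$. Write $\pi'=a\pi+(1-a)\pi''$, and let $g',g,g''$ be the corresponding densities with respect to $\mu$. Then

$$g'\ln g'\ge ag\ln(ag)+(1-a)g''\ln\big((1-a)g''\big).$$

Integrate, and use $I(\pi'',\mu)\ge0$. □

*Lemma 4:* In the setting of Section II, fix $y$ and $N$, and let $Z=\max_{n\le N}\hat f_n(y)$.

a) If $\mu'\ge a\mu$, then $E_{\mu'}Z\ge aE_\mu Z$.

b) For every $\mu$, $\operatorname{Var}_\mu Z\le\beta E_\mu Z$.

*Proof:* Write $Z=\max_{n\le N}\sum_{i\le n}w_n(X_i)$, where $w_n=1_{A_n(y)}/(n\nu(A_n(y)))$ takes values in $[0,\beta]$.

a) Let the $X_i$ have distribution $\mu$, and let $\xi_i$ be independent Bernoulli variables with mean $a$. Keep $X_i$ when $\xi_i=1$, and otherwise replace it by an independent draw from $(\mu'-a\mu)/(1-a)$. The result is a sample from $\mu'$. Its value of $Z$ is at least $\max_n\sum_{i\le n}\xi_iw_n(X_i)$. Apply Jensen's inequality conditionally on the $X_i$.

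b) Let $Z^{(i)}$ be the maximum obtained after deleting all terms that contain $X_i$. Evaluating at an index that attains $Z$ shows that $0\le Z-Z^{(i)}\le\beta$ and $\sum_i(Z-Z^{(i)})\le Z$. Since $Z^{(i)}$ does not depend on $X_i$, the Efron–Stein inequality [6, Theorem 3.1] gives

$$\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})^2\le\beta EZ.\qquad\square$$

*Lemma 5:* Let $S$ be binomial with parameters $n$ and $p$, and put $\lambda=np$.

a) If $s\ge e^2\lambda$, then $P\{S\ge s\}\le e^{-s}$.

b) If $\lambda\ge1$, $t\ge1$, and $(t+1)p\le1$, then $P\{S\ge t\lambda\}\ge e^{-c_t\lambda}$, where $c_t=2+(t+1)\ln(t+1)$.

*Proof:* Part a) follows from Chernoff's bound $P\{S\ge s\}\le(e\lambda/s)^s$. For b), put $s=\lceil t\lambda\rceil$, so that $s\le(t+1)\lambda\le n$. Since $p\le1/2$,

$$P\{S=s\}\ge(n/s)^sp^s(1-p)^n\ge(t+1)^{-(t+1)\lambda}e^{-2\lambda}.\qquad\square$$
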